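# Kernel Selection for Class Ratio Estimation: Minimax Optimality in $L_1$ and Sharp Limits for Every Other $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) estimator infers the class ratios of an unlabeled collection by matching kernel means. We ask whether the best kernel makes it as accurate as the best estimator of any kind. We answer this for arbitrary class distributions, any number $c$ of classes, and finite samples.

For $L_1$ error the answer is yes. A concave program in $c$ variables yields a kernel that is minimax optimal on every problem, within a factor $O(\sqrt{\log c})$ always and within a constant once the risk is small. For every $L_p$ error with $p>1$ the answer is no. On some problems every kernel needs $\Omega(c/\log^2c)$ times as many instances as a simple competitor, while a factor $c$ always suffices. Finally, at equal sample sizes and for $p\ge2$, we determine how far the accuracy certified by the MMD objective can fall short of the minimax risk. Up to logarithms the factor is $c^{(1-1/p)/2}$, which is $c^{1/4}$ for Euclidean error.

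## 1. Introduction

The aim of this paper is to find out how much kernel selection can achieve in class ratio estimation. A *problem* consists of $c\ge2$ class densities $P_1,\dots,P_c$ on a measurable space $\mathcal X$. For $h\in\mathbb R^c$ write $P_h=\sum_yh_yP_y$. We observe a set $U$ of $n$ independent instances from $P_{\theta^*}$, where $\theta^*$ is an unknown point of the simplex $\Delta$, and we must estimate $\theta^*$.

The MMD estimator (K. Zhang et al., 2013; Iyer et al., 2014) returns the mixture whose kernel mean is closest to that of $U$. Energy distance matching and the simplex-constrained form of black-box shift estimation (Lipton et al., 2018) are the same estimator with particular kernels (Dussap et al., 2023). Iyer et al. bounded its $L_2$ error, proposed a max-margin program for learning the kernel, and evaluated it in $L_1$ error. Later work sharpened their bound. Such bounds help to rank kernels, but they do not say whether any kernel extracts all the information in $U$.

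We compare the best kernel with the best estimator, problem by problem. Both may use the class densities, which corresponds to unlimited labeled data. Our contributions are as follows.

We determine the minimax $L_1$ risk of every problem, up to a factor $O(\sqrt{\log c})$, and give a kernel that attains it.

We show that no other $L_p$ error admits such a result, and we find the worst-case cost in samples up to logarithms. This lower bound concerns the exact minimizer and covers all kernels.

For $p\ge2$ we find the worst-case cost in accuracy, measured by the criterion that max-margin kernel learning tries to optimize.

**Outline:** Section 2 states the results and two basic lemmas. Section 3 constructs the kernels, Section 4 constructs the hard problems, and Section 5 concludes.

## 2. The MMD estimator and its benchmark

A kernel is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a bounded measurable map $\Phi$ into a separable Hilbert space. Let $\bar\Phi_h=\sum_yh_y\mathbb E_{P_y}\Phi$, and let $\widehat\Phi_U$ be the average of $\Phi$ over $U$. The MMD estimate $\widehat\theta$ minimizes
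$$\mathrm{mmd}(\theta)=\|\bar\Phi_\theta-\widehat\Phi_U\|$$
over $\Delta$. For $1\le p\le\infty$ we compare three quantities:
$$R_p(n)=\inf_{\tilde\theta}\sup_{\theta^*}\mathbb E\|\tilde\theta-\theta^*\|_p,\qquad \mathrm{Err}_p(K,n)=\sup_{\theta^*}\mathbb E\|\widehat\theta-\theta^*\|_p,$$
$$\mathrm{Res}_p(K,n)=\sup_{\theta^*}\mathbb E\sup\{\|\theta-\theta^*\|_p:\theta\in\Delta,\ \mathrm{mmd}(\theta)\le\mathrm{mmd}(\theta^*)\}.$$
The infimum is over all estimators. In $\mathrm{Err}_p$, ties between minimizers are broken against the estimator. Clearly $R_p\le\mathrm{Err}_p\le\mathrm{Res}_p$.

We call $\mathrm{Res}_p$ the *resolution* of the kernel. It is the distance beyond which every ratio scores worse than the true one, which is what the margin constraints of Iyer et al. (2014) try to enforce. It is also the radius of the smallest confidence set $\{\theta:\mathrm{mmd}(\theta)\le t\}$ that contains $\theta^*$.

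A problem is *identifiable* if $\theta\mapsto P_\theta$ is injective. Let $T=\{h:\sum_yh_y=0\}$ and $\Delta^\circ=\{\theta\in\Delta:\min_y\theta_y\ge1/(2c)\}$. For $\theta\in\Delta^\circ$, the Fisher seminorm on $T$ is
$$\|h\|_\theta^2=\int P_h^2/P_\theta .$$
Let $T'$ be the orthogonal complement in $T$ of its null space. Thus $T'=T$ for identifiable problems. Let $\Sigma(\theta)$ be the inverse of this quadratic form on $T'$, extended by zero to a $c\times c$ matrix. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

### 2.1. Theoretical Analysis

**Theorem 1 ($L_1$ error).** *For an identifiable problem let $S=\max_{\theta\in\Delta^\circ}\sum_y\sqrt{\Sigma_{yy}(\theta)}$. There is a kernel $K_1$ such that, for every $n$,*
$$\min\Big\{\frac S{\sqrt n},\frac1{\sqrt{\log 2c}}\Big\}\lesssim R_1(n)\le\mathrm{Res}_1(K_1,n)\le\min\Big\{\frac{6S}{\sqrt n},2\Big\}.$$

So the sample complexity of $L_1$ accuracy $\varepsilon$ is of order $S^2/\varepsilon^2$ whenever $\varepsilon$ is below a small multiple of $1/\sqrt{\log2c}$, and MMD attains it. In a non-identifiable problem, two ratios with disjoint supports give the same distribution. Then $R_1\ge1$, and every kernel is optimal within a factor 2.

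**Theorem 2 (cost in samples).**

1. *Every problem has a kernel $K_2$ with $\mathrm{Res}_p(K_2,cn)\le56R_p(n)$ for all $n$ and $p$.*
2. *There is an absolute constant $C$ with the following property. Let $Q\ge2$ be a power of two, let $m=Q^d$ with $d\ge2$, and let $n_0=\lceil Q^2m^2\log m\rceil$. Some problem with $m\le c\le3m$ classes has $R_p(n_0)\lesssim Q^{-(1-1/p)}$ for all $p$, and yet*
$$\mathrm{Err}_p(K,n)\ge\frac1{32}\quad\text{for every kernel $K$ and all }\ n_0\le n\le\frac{m^3}{CQ^8\log m}.$$

Fix $p>1$ and a small target accuracy, and take $Q$ to be a large constant. Then $n_0$ instances suffice, but every kernel still fails with $\Omega(c/\log^2c)$ times as many.

The proof shows that the failure is drastic. For at least $m/4$ classes $j$, a set drawn entirely from class $j$ receives the estimate $\widehat\theta_j=0$ with probability at least $1/32$. For universal kernels this holds however ties are broken. Since a constant fraction of the classes fail, choosing the kernel at random, or from labeled data, does not help.

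**Theorem 3 (cost in accuracy).**

1. *For every problem, every $n$ and every $2\le p\le\infty$, some kernel satisfies*
$$\mathrm{Res}_p(K,n)\lesssim\sqrt{\log2c}\;c^{(1-1/p)/2}R_p(n).$$
2. *For $c=2\cdot4^r$, $r\ge5$ and $n\ge3c^2$, there is an identifiable problem such that, for all $p$ and every kernel,*
$$R_p(n)\lesssim\Big(\frac{\log c}c\Big)^{(1-1/p)/2}\qquad\text{and}\qquad\mathrm{Res}_p(K,n)\ge\frac19 .$$

The upper bounds rest on two lemmas. The first bounds the resolution of a kernel. The second turns a family of hard-to-detect directions into a minimax lower bound. Write $\|h\|_K=\|\bar\Phi_h\|$ and $V(K)=\sup_{\theta\in\Delta}\mathbb E_\theta\|\Phi-\bar\Phi_\theta\|^2$.

**Lemma 1.** *If $\nu>0$ and $V(K)\le n\nu^2$, then*
$$\mathrm{Res}_p(K,n)\le4\sup\{\|h\|_p:h\in T,\ \|h\|_1\le1,\ \|h\|_K\le\nu\}.$$

**Lemma 2.** *Let $\theta^\circ\in\Delta^\circ$. Let $v_1,\dots,v_k\in T$, not all zero, have Gram matrix $\preceq I$ for the quadratic form $n\|\cdot\|_{\theta^\circ}^2$. Put $\sigma_y=(\sum_iv_{iy}^2)^{1/2}$. Then*
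$$R_p(n)\gtrsim\|\sigma\|_p\min\Big\{1,\frac1{\|\sigma\|_1\sqrt{\log2c}}\Big\}.$$

We use Le Cam's two-point inequality in the following form. If $n\chi^2(P_\theta\|P_{\theta'})\le1$, Pinsker's inequality bounds the total variation between the two laws of $U$ by $1/\sqrt2$. Hence, for any estimator and any seminorm,
$$\mathbb E_\theta\|\tilde\theta-\theta\|+\mathbb E_{\theta'}\|\tilde\theta-\theta'\|\ge\tfrac27\|\theta-\theta'\|.\tag{1}$$
Note also that $\chi^2(P_\theta\|P_{\theta'})\le2\|\theta-\theta'\|_{\theta^\circ}^2$ whenever $\theta'\ge\theta^\circ/2$.

**Proof of Lemma 1.** Let $Z=\mathrm{mmd}(\theta^*)$, so that $\mathbb EZ\le\nu$. If $\mathrm{mmd}(\theta)\le Z$, then $h=\theta-\theta^*$ has $\|h\|_K\le2Z$ and $\|h\|_1\le2$. Thus $h/(2+2Z/\nu)$ lies in the set above. Taking expectations gives the claim. ∎

The lemma also covers class means estimated from $n_y$ labeled instances, provided $\sum_y1/n_y\le1/n$. Their largest error $Z'$ has mean at most $\nu$, and $\|h\|_K\le2Z+2Z'$, so the constant 4 becomes 6. Adding a tiny multiple of a bounded universal kernel to $K$ changes the bound arbitrarily little. Our upper bounds therefore extend to both situations.

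**Proof of Lemma 2.** Let $\zeta$ be standard Gaussian in $\mathbb R^k$ and $G=\sum_i\zeta_iv_i$. Put $\ell=\sqrt{2\log40c}$ and
$$t=\min\Big\{\frac13,\frac1{2\ell\|\sigma\|_1}\Big\},\qquad\theta(\zeta)=\frac{\theta^\circ}2+\frac\sigma{2\|\sigma\|_1}+tG .$$
The event $\Omega=\{|G_y|\le\ell\sigma_y\text{ for all }y\}$ has probability at least $0.95$. On it, $\theta(\zeta)\in\Delta$ and $\theta(\zeta)\ge\theta^\circ/2$.

Fix $y$ with $\sigma_y>0$. Let $w=(v_{iy})_i/\sigma_y$ and $z=w^\top\zeta$, and let $\zeta'=\zeta-2zw$ be the reflection of $\zeta$. The event
$$\{\zeta\in\Omega,\ \zeta'\in\Omega,\ \tfrac12\le|z|\le1\}$$
is invariant under this reflection and has probability at least $0.19$. On it, $\theta(\zeta)-\theta(\zeta')=2tz\sum_iw_iv_i$. So the two ratios satisfy $n\chi^2\le8t^2\le1$, and their $y$-th coordinates differ by at least $t\sigma_y$. By (1), every estimator has
$$\mathbb E\big[\mathbf 1_\Omega|\tilde\theta_y-\theta_y(\zeta)|\big]\ge0.19\,t\sigma_y/7 .$$
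The prior is the same for all $y$, so Jensen's inequality gives $R_p(n)\gtrsim t\|\sigma\|_p$. ∎

**Comparison with other bounds.** The bounds of Iyer et al. (2014) and Dussap et al. (2023) concern a given kernel, through an eigenvalue of its Gram matrix, and come without a matching lower bound. Vaz et al. (2019) prove a minimax rate in the sample sizes for two separated classes. Tasche (2021) and Tian et al. (2023) study asymptotic efficiency with the problem held fixed. Theorem 1 holds for every problem and sample size with absolute constants.

Problem-by-problem optimality is known for a single linear functional (Polyanskiy & Wu, 2019). It is also known for linear and polyhedral estimates in several settings, including ellipsoid-like parameter sets under Gaussian noise and $L_\infty$ error (Juditsky & Nemirovski, 2017; 2018). The truncated Gaussian prior in Lemma 2 belongs to that tradition. Least squares over a convex set can be suboptimal (L. Zhang, 2013; Chatterjee, 2014), but those examples fix the inner product. Theorem 2 must defeat all inner products with one problem.

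## 3. The Kernel Learning Formulation

We learn a least favorable class ratio and then read the kernel off from it. Let $\Psi$ be a smooth function of positive definite forms on $T'$ whose gradient is positive semidefinite. We solve
$$\theta^\circ\in\arg\max_{\theta\in\Delta^\circ}\Psi(\Sigma(\theta)).\tag{2}$$
Define the score $s_\theta(x)\in T'$ by $h^\top s_\theta(x)=P_h(x)/P_\theta(x)$ for $h\in T'$, and put $g_\theta=\Sigma(\theta)s_\theta$. With $B=\nabla\Psi(\Sigma(\theta^\circ))$, the learned kernel is
$$K(x,x')=g_{\theta^\circ}(x)^\top B\,g_{\theta^\circ}(x').\tag{3}$$
It is a bilinear form in the class posteriors of $x$ and $x'$ under the prior $\theta^\circ$. In particular it is bounded.

**Lemma 3.** *The kernel (3) has $V(K)\le2\operatorname{tr}(B\Sigma(\theta^\circ))$. For $h\in T$ with projection $h'$ on $T'$, we have $\|h\|_K^2=h'^\top Bh'$. If $\Psi$ is concave, so is the objective of (2).*

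**Proof.** For $h\in T'$ we have $\mathbb E_{\theta'}h^\top s_\theta=\int P_hP_{\theta'-\theta}/P_\theta$. Hence $\mathbb E_{\theta'}g_\theta$ is the projection of $\theta'-\theta$ on $T'$. This gives the formula for $\|h\|_K$.

The derivative of the Fisher form at $\theta$ in the direction $\theta'-\theta$ is $\mathbb E_\theta s_\theta s_\theta^\top-\mathbb E_{\theta'}s_\theta s_\theta^\top$. The derivative of $\Sigma$ is therefore
$$\mathbb E_{\theta'}g_\theta g_\theta^\top-\Sigma(\theta).\tag{4}$$
First-order optimality gives $\mathbb E_{\theta'}K(x,x)\le\operatorname{tr}(B\Sigma(\theta^\circ))$ for all $\theta'\in\Delta^\circ$. Every point of $\Delta$ is coordinatewise at most twice a point of $\Delta^\circ$, which proves the bound on $V(K)$.

Finally, the Cramér–Rao inequality gives $\Sigma(\theta')\preceq\mathbb E_{\theta'}g_\theta g_\theta^\top$. By (4), $\Sigma$ lies below its tangents, so it is matrix concave. The last claim follows because $\Psi$ is increasing. ∎

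### 3.1. Two choices of criterion

**Proof of Theorem 1.** Take the concave function $\Psi(\Sigma)=\sum_y\sqrt{\Sigma_{yy}}$, and let $K_1$ be the kernel (3). Then $B$ is diagonal with entries $1/(2\sqrt{\Sigma_{yy}(\theta^\circ)})$, and Lemma 3 gives $V(K_1)\le S$. By Cauchy–Schwarz, $\|h\|_1^2\le2S\|h\|_{K_1}^2$ on $T$. Lemma 1 with $\nu^2=S/n$ gives $\mathrm{Res}_1\le4\sqrt2\,S/\sqrt n$. The bound 2 is trivial.

For the lower bound, apply Lemma 2 to a basis of $T$ that is orthonormal for $n\|\cdot\|_{\theta^\circ}^2$. Then $\sigma_y^2=\Sigma_{yy}(\theta^\circ)/n$, so $\|\sigma\|_1=S/\sqrt n$. ∎

**Proof of Theorem 2.1.** Take $\Psi=\log\det$ on $T'$, and let $K_2$ be the kernel (3). Lemma 3 gives
$$\|h\|_{K_2}=\|h\|_{\theta^\circ}\quad(h\in T),\qquad V(K_2)\le2c.\tag{5}$$
Apply Lemma 1 with sample size $cn$ and $\nu^2=2/n$. Let $h\in T$ satisfy $\|h\|_1\le1$ and $\|h\|_{\theta^\circ}^2\le2/n$, and let $h_\pm$ be its positive and negative parts. The ratios
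$$\theta_\pm=(1-\|h\|_1/4)\,\theta^\circ+h_\pm/2$$
lie in $\Delta$, dominate $\theta^\circ/2$, and differ by $h/2$. They therefore satisfy $n\chi^2\le1$, and (1) gives $\|h\|_p\le14R_p(n)$. ∎

### 3.2. Repairing the weak directions

At sample size $n$, the kernel $K_2$ can still lose a factor $\sqrt c$ in accuracy. We reduce this loss by adding a second kernel, chosen as the solution of a game.

We use Proposition 4 of Polyanskiy & Wu (2019), specialized to finite mixtures. For $f\in\mathbb R^c$, with the infimum over bounded functions $g$,
$$\inf_g\sup_{\theta\in\Delta}\Big\{|\mathbb E_\theta g-f^\top\theta|+\sqrt{\operatorname{Var}_\theta g/n}\Big\}\le\sup\{f^\top(\theta'-\theta):n\chi^2(P_{\theta'}\|P_\theta)\le1\}.\tag{6}$$

**Proof of Theorem 3.1.** Let $\mathcal F$ be the unit ball of the norm dual to $\|\cdot\|_p$, and put $b=8R_p(n)>0$. By (6) and (1), each $f\in\mathcal F$ has a feature $g_f$ with bias at most $b$ and variance at most $nb^2$, for all $\theta$.

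With $\theta^\circ$ as in (5) and $C_0$ a large constant, define
$$k=\lceil\sqrt c\,\rceil,\qquad\rho=C_0\sqrt{\log2c}\;k^{1-1/p}b,$$
$$W=\{h\in T:\|h\|_1\le1,\ n\|h\|_{\theta^\circ}^2\le4c,\ \|h\|_p\ge\rho\}.$$

*Claim.* Some finitely supported distribution $\pi$ on $\mathcal F$ has $\mathbb E_{f\sim\pi}(f^\top h)^2>9b^2$ for all $h\in W$.

Given the claim, set
$$K(x,x')=\frac n{2c}K_2(x,x')+\frac1{b^2}\mathbb E_{f\sim\pi}\,g_f(x)g_f(x').$$
Then $V(K)\le2n$. Suppose $h\in T$ has $\|h\|_1\le1$ and $\|h\|_K^2\le2$. The first summand gives $n\|h\|_{\theta^\circ}^2\le4c$. The second, together with the bias bound, gives $(\mathbb E_\pi(f^\top h)^2)^{1/2}\le(\sqrt2+1)b<3b$. So $\|h\|_p<\rho$, and Lemma 1 proves the theorem.

*Proof of the claim.* Suppose it fails, so that in particular $W$ is nonempty. Both $W$ and $\mathcal F$ are compact, and finite support is no restriction by Carathéodory's theorem. The minimax theorem then gives a distribution $\mu$ on $W$ with
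$$\mathbb E_{h\sim\mu}(f^\top h)^2\le9b^2\quad\text{for all }f\in\mathcal F.$$

Draw $h_1,\dots,h_k$ independently from $\mu$. Choose $f_i\in\mathcal F$, depending only on $h_i$, with $f_i^\top h_i\ge\rho$. For some outcome, $\sum_i\sum_{l\ne i}(f_i^\top h_l)^2\le9k^2b^2$. Fix this outcome. At least $k/2$ indices $i$ then satisfy
$$\sum_{l\ne i}(f_i^\top h_l)^2\le18kb^2.\tag{7}$$

Let $J$ be the Gram matrix of the vectors $h_i/(2k)$ for the form $n\|\cdot\|_{\theta^\circ}^2$, so that $J_{ii}\le1$. Put
$$N=(I+J)^{-1/2},\qquad v_i=\frac1{2k}\sum_lN_{li}h_l .$$
The $v_i$ have Gram matrix $NJN\preceq I$. Since $N$ is a contraction, the vector $\sigma$ of Lemma 2 has $\sigma_y\le\sum_l|h_{ly}|/(2k)$. Hence $\|\sigma\|_1\le1/2$.

Jensen's inequality gives $N_{ii}\ge(1+J_{ii})^{-1/2}\ge1/\sqrt2$. As $p\ge2$, we have $\rho\ge21\sqrt k\,b$ for large $C_0$. So each index satisfying (7) has
$$2k\|v_i\|_p\ge2kf_i^\top v_i\ge\rho/\sqrt2-\sqrt{18k}\,b\ge\rho/2 .$$
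Using $p\ge2$ again, with the usual convention for $p=\infty$,
$$\|\sigma\|_p\ge\Big(\sum_i\|v_i\|_p^p\Big)^{1/p}\gtrsim\rho\,k^{1/p-1}.$$
Lemma 2 now gives $R_p(n)\gtrsim C_0b=8C_0R_p(n)$, which is false for large $C_0$. ∎

**Related work on kernel selection.** Iyer et al. (2014) optimize over conic combinations of base kernels, and Dussap et al. (2023) tune a bandwidth by an eigenvalue criterion. Our $K_2$ is a Fisher kernel (Jaakkola & Haussler, 1998) evaluated at a specially chosen ratio. The optimality argument in Lemma 3 follows the equivalence theorem for experimental designs of Kiefer & Wolfowitz (1960).

## 4. Problems on Which Every Kernel Fails

In both problems below the competing estimator is elementary. It averages one fixed feature per class and returns an $L_\infty$-nearest point of $\Delta$. This step at most doubles the $L_\infty$ error. For differences $h$ of ratios, the $L_p$ error then follows from
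$$\|h\|_p\le2^{1/p}\|h\|_\infty^{1-1/p}.\tag{8}$$

### 4.1. Proof of Theorem 2.2

The problem has two kinds of classes. One kind can imitate sampling noise, and we show that under every kernel it crowds out the other.

**The problem.** Let $\mathcal X$ be the $m$ leaves of a complete $Q$-ary tree of depth $d$. Label them by bit strings so that sibling leaves differ only in the last $\log_2Q$ bits. Let $u$ be the uniform distribution, and write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(u)$. Let $H$ be the space of functions with mean zero. Class $y$ has density $1+a_y$ relative to $u$, where $a_y\in H$ is as follows.

- Each non-root node $v$ gives a *node class*, with $a_v=\mathbf 1_v-\mathbf 1_{\mathrm{pa}(v)}/Q$. Here $\mathbf 1_v$ indicates the leaves below $v$, and $\mathrm{pa}(v)$ is the parent of $v$.
- Each $\pm1$-valued parity $\chi$ involving at least one of the last $\log_2Q$ bits gives a *parity class*, with $a_\chi=\alpha\chi$ and $\alpha=Q/m\le1/Q$.

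There are between $m$ and $2m$ node classes, and $M=m-m/Q\ge m/2$ parity classes.

Let $\mathcal P$ be the convex hull of all the $a_y$. The $a_v$ of each family of siblings sum to zero, so $0\in\mathcal P$ and $-a_v\in Q\mathcal P$. Summing over leaves, $-a_\chi=\alpha\sum_x(1-\chi(x))a_x\in Q\mathcal P$.

Every $g\in H$ equals $\sum_v\bar g_va_v$, where $\bar g_v$ is the mean of $g$ below $v$, because the sum telescopes. Moreover $\sum_v|\bar g_v|\le2m|g|$. Hence
$$\sum_yh_ya_y\in Q\|h\|_1\mathcal P\quad(h\in\mathbb R^c),\qquad g\in2Qm|g|\,\mathcal P\quad(g\in H).\tag{9}$$

**The competitor.** The feature $\chi/\alpha$ has mean $\theta_\chi+Q^{-1}\sum_x\theta_x\chi(x)$. The feature $\mathbf 1_v/u(v)-\mathbf 1_{\mathrm{pa}(v)}/u(\mathrm{pa}(v))$ has mean
$$\theta_v-Q^{-1}\sum_{w:\,\mathrm{pa}(w)=\mathrm{pa}(v)}\theta_w,$$
plus $\alpha\sum_\chi\theta_\chi\chi(v)$ if $v$ is a leaf. All these features have bias at most $1/Q$ and are bounded by $m$. Hoeffding's inequality and (8) give $R_p(n_0)\lesssim Q^{-(1-1/p)}$.

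**Every kernel fails.** Fix $K$, and fix $n$ in the stated range. In this proof $\|\cdot\|_K$ is the seminorm on $H$ given by
$$\langle g,g'\rangle_K=m^{-2}\sum_{x,x'}g(x)g'(x')K(x,x').$$
For a parity class $\chi$, let $\tau_\chi$ be the $K$-distance from $a_\chi$ to $\frac12\mathcal P$. Let $j$ be any of the $\lceil M/2\rceil$ parity classes with the smallest distances, and write $\tau=\tau_j$. Take $\theta^*=e_j$.

If $\tau=0$, the kernel mean of class $j$ is a convex combination of the other class means. Then some minimizer always has $\widehat\theta_j=0$. This case cannot occur for a universal kernel, since $(\chi,\cdot)\le\alpha=(\chi,a_\chi)$ on $\mathcal P$ implies $a_\chi\notin\frac12\mathcal P$.

Now let $\tau>0$. We show that with probability at least $1/32$, every minimizer has $\widehat\theta_j=0$. Suppose not.

*Step 1: the noise.* Write the empirical density of $U$ as $1+a_j+\xi$, and put
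$$\zeta=\sqrt n\,\xi,\qquad z=\sqrt{m^3/n}\ge Q^4\sqrt{C\log m}.$$
For a unit $g\in H$, the variable $(g,\zeta)$ is a normalized sum of independent centered terms bounded by $2\sqrt m$. Its variance $s^2$ lies in $[\frac12,\frac32]$. Its fourth moment is at most $3s^4+4ms^2/n\le4s^4$.

Let $E$ be the event that some minimizer has $\widehat\theta_j>0$ and that $|\xi|^2\le48m/n$. By our supposition and Markov's inequality, $\Pr(E)\ge15/16$. Cauchy–Schwarz gives $\mathbb E[(g,\zeta)^2\mathbf 1_E]\ge s^2/2$ and $|\mathbb E[(g,\zeta)\mid E]|\le2$. Therefore, on $H$,
$$\Gamma:=\mathbb E[\zeta\otimes\zeta\,\mathbf 1_E]\succeq I/4,\qquad\big|\mathbb E[\xi\mid E]\big|\le2/\sqrt n.\tag{10}$$

*Step 2: the residual is small.* On $E$, fix a minimizer with $\widehat\theta_j>0$. Put $\hat a=\sum_y\widehat\theta_ya_y$ and $r=a_j+\xi-\hat a$. The optimality conditions give
$$\lambda:=\max_{a\in\mathcal P}\langle r,a\rangle_K=\langle r,\hat a\rangle_K=\langle r,a_j\rangle_K\ge0.$$
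By (9),
$$\|r\|_K^2=\langle r,\xi\rangle_K\le2Qm|\xi|\lambda\le14Qz\lambda.\tag{11}$$

Let bars denote expectations conditional on $E$, with $\bar a$ that of $\hat a$. Then $\langle\bar r,\cdot\rangle_K\le\bar\lambda$ on $\mathcal P$, with equality at $a_j$. From $\bar r=a_j+\bar\xi-\bar a$, together with (9), (10) and $n\ge n_0$, we get
$$\|\bar r\|_K^2\le(1+4Qm/\sqrt n+Q)\bar\lambda\le(Q+5)\bar\lambda .$$
Since $a_j$ is within $\tau$ of $\frac12\mathcal P$, we also have $\bar\lambda\le\bar\lambda/2+\tau\|\bar r\|_K$. The two inequalities give $\bar\lambda\le4(Q+5)\tau^2$. With (11),
$$\mathbb E[\|r\|_K^2\mathbf 1_E]\lesssim Q^2z\tau^2.\tag{12}$$

*Step 3: a fit of the noise yields a fit of most parities.* Put $h=\widehat\theta-e_j$, so that $\xi=\sum_yh_ya_y+r$ on $E$. For each parity class let $w_\chi=(\Gamma^{-1}\chi,\zeta)\mathbf 1_E$. Then $\mathbb E[\zeta w_\chi]=\chi$. Since $\alpha\sqrt n=Q\sqrt m/z$,
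$$a_\chi=\frac{Q\sqrt m}z\Big(\sum_y\mathbb E[h_yw_\chi]\,a_y+\mathbb E[rw_\chi]\Big).\tag{13}$$

The variables $w_\chi$ have Gram matrix $\big((\chi,\Gamma^{-1}\chi')\big)\preceq4I$. Bessel's inequality and (12) give $\sum_\chi\|\mathbb E[rw_\chi]\|_K^2\lesssim Q^2z\tau^2$. So the second term of (13), including its prefactor, has $K$-norm $\lesssim Q^2\tau/\sqrt z$ on average over $\chi$.

For each class $y$, the Euclidean norm of $(\mathbb E[h_yw_\chi])_\chi$ equals $\mathbb E[h_y(g_y,\zeta)\mathbf 1_E]$ for some fixed $g_y\in H$ with $|g_y|\le4$. As $\|h\|_1\le2$, Bernstein's inequality shows that these norms sum to at most
$$2\,\mathbb E\max_y|(g_y,\zeta)|\lesssim\sqrt{\log m}.$$
The average over $\chi$ of $\sum_y|\mathbb E[h_yw_\chi]|$ is therefore $\lesssim\sqrt{(\log m)/m}$. By (9), the first term of (13) lies in $t_\chi\mathcal P$, where the average of $t_\chi$ is $\lesssim Q^2\sqrt{\log m}/z$.

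For $C$ large, Markov's inequality shows that more than half of the parity classes have both $t_\chi\le1/2$ and a second term of norm at most $\tau/2$. All these classes have $\tau_\chi<\tau_j$, contradicting the choice of $j$. ∎

Setting point masses against parities is a known obstruction to linear embeddings of $L_1$ into Hilbert space (Lee et al., 2005). Step 3 adapts the linearization used in the theory of K-convexity (Maurey & Pisier, 1976).

### 4.2. Proof of Theorem 3.2

**The problem.** Let $m=4^r$ and $O=\big((\mathbf 1\mathbf 1^\top-2I_4)/2\big)^{\otimes r}$. This matrix is symmetric and orthogonal, has entries $\pm m^{-1/2}$, and fixes $\mathbf 1$. Put $A=I+O/2$, whose eigenvalues are $1/2$ and $3/2$.

Let $\mathcal X=\{1,\dots,m\}\times\{+,-\}$. There are $m$ *signal classes*, with
$$P_y(l,\pm)=\frac1{2m}\pm\frac{A_{ly}}{2\sqrt n}\ge\frac1{4m}.$$
There are also $m$ *noise classes*, the $l$-th being uniform on the two points $(l,\pm)$.

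Let $\beta$ be the vector of signal ratios. The differences $P_\theta(l,+)-P_\theta(l,-)$ determine $A\beta$ and hence $\beta$. The sums then determine the noise ratios. So the problem is identifiable.

**The competitor.** For signal class $y$, use the feature $(l,\pm)\mapsto\pm2\sqrt n\,O_{yl}$. It is bounded by $2\sqrt{n/m}$. Its mean is $\beta_y+2(O\beta)_y$, so its bias is at most $2/\sqrt m$. For noise class $l$, use the indicator of $\{(l,+),(l,-)\}$, whose bias is at most $1/m$. By Hoeffding's inequality the expected $L_\infty$ error is $\lesssim\sqrt{(\log m)/m}$, and (8) gives the bound on $R_p$.

**Every kernel fails.** Fix a kernel. Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$, and put
$$d_l=\tfrac12\big(\Phi(l,+)-\Phi(l,-)\big),\qquad w_l=\sum_i(A\Pi)_{il}\,d_i .$$
The matrix $A\Pi$ is symmetric with spectrum in $[0,3/2]$. If $G$ is the Gram matrix of the $d_l$, then
$$\sum_l\langle d_l,w_l\rangle=\operatorname{tr}(GA\Pi)\ge\tfrac23\operatorname{tr}\big(G(A\Pi)^2\big)=\tfrac23\sum_l\|w_l\|^2 .$$
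Choose $l$ with $\langle d_l,w_l\rangle\ge\frac23\|w_l\|^2$.

Let $\theta^*$ and $\theta$ both put mass $1/2$ on noise class $l$. Let $\theta^*$ spread the rest uniformly over the signal classes, and let $\theta$ put the rest on signal class $l$. Then $\bar\Phi_\theta-\bar\Phi_{\theta^*}=w_l/(2\sqrt n)$. So $\mathrm{mmd}(\theta)\le\mathrm{mmd}(\theta^*)$ exactly when
$$\sqrt n\,\langle\widehat\Phi_U-\bar\Phi_{\theta^*},w_l\rangle\ge\|w_l\|^2/4 .$$

If $w_l=0$, this always holds. Otherwise, the noise class alone gives the left side a standard deviation of at least $\langle d_l,w_l\rangle/\sqrt2$. The threshold is therefore below $0.54$ standard deviations.

Every point has probability at least $1/(8m)$ under $\theta^*$, so the Berry–Esseen error is at most $\sqrt{8m/n}\le0.03$. The event thus has probability at least $1/4$. Since $\|\theta-\theta^*\|_p\ge(1-1/m)/2$, we obtain $\mathrm{Res}_p(K,n)\ge1/9$. ∎

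## 5. Conclusion

Among the $L_p$ errors, kernel selection can make MMD nearly minimax on every problem exactly when $p=1$. In that case the right kernel comes from the concave program (2). For $p>1$ the worst-case cost in samples is $c$, and for $p\ge2$ the worst-case cost in resolution is $c^{(1-1/p)/2}$, both up to logarithms.

Three questions remain.

- Our kernels are built from the class densities, and we have not determined how many labels are needed to learn them.
- The problem in Section 4.1 determines the ratios only to within $O(1/Q)$ in $L_\infty$. Our lower bound for exactly identifiable problems concerns the resolution.
- At equal sample sizes, taking $d=11$ in Theorem 2.2 shows that the exact minimizer can lose a factor of order $c^{(1-1/p)/11}$. The sharp exponent for the minimizer is open, as is the one for the resolution when $1<p<2$.

## References

Chatterjee, S. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

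Dussap, B., Blanchard, G., and Chérief-Abdellatif, B.-E. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

Iyer, A., Nath, S., and Sarawagi, S. Maximum mean discrepancy for class ratio estimation: Convergence bounds and kernel selection. In *ICML*, 2014.

Jaakkola, T. and Haussler, D. Exploiting generative models in discriminative classifiers. In *NIPS*, 1998.

Juditsky, A. and Nemirovski, A. Near-optimality of linear recovery from indirect observations. arXiv:1704.00835, 2017.

Juditsky, A. and Nemirovski, A. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446, 2018.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Lee, J. R., Mendel, M., and Naor, A. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European Journal of Combinatorics*, 2005.

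Lipton, Z., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

Maurey, B. and Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 1976.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019 (version of January 2021).

Tasche, D. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.

Tian, Q., Zhang, X., and Zhao, J. ELSA: Efficient label shift adaptation through the lens of semiparametric models. In *ICML*, 2023.

Vaz, A. F., Izbicki, R., and Stern, R. B. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. Domain adaptation under target and conditional shift. In *ICML*, 2013.

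Zhang, L. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics*, 2013.
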